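# Sharp risk bounds for nonparametric M-estimation with mixing Gaussian functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a bounded \(\beta\)-Hölder regression functional, \(0<\beta\le 1\), at a new random curve. The covariates have a centred Gaussian law on a Hilbert space, with covariance eigenvalues of order \(j^{-a}\), \(a>1\). Already for independent data, no deterministic bandwidth tending to zero gives the kernel M-estimator of Chen and Zhang (2009) a worst-case error of smaller order than \((\log n)^{-\beta(a-1)/2}\).

For polynomially \(\alpha\)-mixing data, with each error symmetric and independent of its covariate, we find the least root mean squared error among estimators that are \(\Lambda\)-Lipschitz in the responses for the maximum norm. Uniformly in \(1\le\Lambda\le\infty\), its order is
\[
\{(\log n)^a(1+\log\min(\Lambda,n))\}^{-\beta/2}.
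\]
Thus the best rate for a convex loss and nonnegative weights determined by the covariates is \((\log n)^{-\beta a/2}\), while the minimax rate is \((\log n)^{-\beta(a+1)/2}\). We also obtain the exact minimax constant when \(\beta=1\), the eigenvalues are asymptotic to a multiple of \(j^{-a}\), the data are independent, and the errors have finite variance and a bounded density.

## 1. Introduction

Nonparametric regression on a random curve typically converges at a logarithmic rate. The number of observations in a window changes so fast with the bandwidth that the variance can be made negligible at the cost of a constant factor in the bias. A better rate can therefore only come from a smaller bias.

Let \((X_i,Y_i)\) be a stationary sequence, where \(X_i\) lies in a function space \(\mathcal H\) and \(Y_i=m(X_i)+\varepsilon_i\). Chen and Zhang (2009) estimate \(m(x)\) by a solution \(\theta\) of
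\[
\sum_{i=1}^n K\Big(\frac{\|X_i-x\|}{h}\Big)\psi(Y_i-\theta)=0, \tag{1.1}
\]
where \(K\ge0\) and \(\psi\) is the derivative of a convex loss. They prove consistency and asymptotic normality under \(\alpha\)-mixing. Their bias term is \(O(h^\beta)\) for a \(\beta\)-Hölder functional. Their Remark 5 contrasts this with the real line, where a Taylor expansion gives a smaller bias.

We ask how far this order can be improved when \(X_i\) is Gaussian and the error is measured at a new curve drawn from the same law. One may tune (1.1), replace its kernel by arbitrary nonnegative weights, or use any estimator at all. These choices lead to three different powers of \(\log n\). For Brownian curves they are
\[
(\log n)^{-\beta/2},\qquad(\log n)^{-\beta},\qquad(\log n)^{-3\beta/2}.
\]

The second limit comes from convexity of the loss. If each response moves by at most \(u\), a convex M-estimate moves by at most \(u\), and this stability alone forces the lower bound. We determine the order of the optimal risk for every permitted degree of instability. The bound is attained by extrapolating weighted M-equations, although \(m\) need not be differentiable.

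There is a substantial literature on optimal rates in functional regression. Lower bounds at a fixed curve were given by Mas (2012) and Chagny and Roche (2016), and Chowdhury and Chaudhuri (2020) studied pointwise rates of kernel estimators. Meister (2016) showed that a kernel method is rate optimal in integrated risk when the design law is also chosen unfavourably. In our problem the Gaussian design is fixed and \(m\) is chosen before the new curve is drawn, which leaves room for faster rates.

The closest work concerns operator learning. Adcock, Griebel and Maier (2024) embed Lipschitz maps in a Gaussian Sobolev space and study Hermite approximation there. For independent data, finite variance, known covariance and \(\beta=1\), the upper bound of order \((\log n)^{-(a+1)/2}\) can be derived from that embedding by counting multi-indices. A lower bound for a Sobolev ball, however, does not give one for the smaller Lipschitz ball. Lanthaler (2024) gives entropy lower bounds for Lipschitz operators. Adcock, Maier and Parhi (2025) give minimax bounds for them, which are sharp for exponentially decaying spectra. As far as we know, the matching lower bound for functionals with a polynomial spectrum, the exact constant, and the trade-off with stability are new.

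Section 2 states the assumptions and results, and Section 3 proves them. Section 4 contains two examples. The auxiliary lemmas are in the Appendix.

## 2. Assumptions and main results

Write \(L=\log n\) and \([u]_M=\max(-M,\min(u,M))\). The letters \(c,C\) denote positive constants that do not depend on \(n\), \(m\), \(k\) or \(\Lambda\). We use the following assumptions.

**B1.** \(\mathcal H\) is a separable Hilbert space, and each \(X_i\) has the centred Gaussian law \(\mu\). Its covariance operator \(\Gamma\) has an orthonormal eigenbasis \((e_j)\) with nonincreasing eigenvalues \(\lambda_j\asymp j^{-a}\), where \(a>1\).

**B2.** \(Y_i=m(X_i)+\varepsilon_i\), the law of \(\{(X_i,\varepsilon_i)\}\) does not depend on \(m\), and for some \(0<\beta\le1\),
\[
m\in\mathcal M_\beta=\{m:\ |m|\le1,\ |m(z)-m(w)|\le\|z-w\|^\beta\text{ for all }z,w\}.
\]

**B3.** \(\{(X_i,\varepsilon_i)\}\) is stationary and \(\alpha\)-mixing, with \(\alpha(l)=O(l^{-b})\) for some \(0<b<1\). The error \(\varepsilon_1\) is symmetric and independent of \(X_1\).

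**B4.** \(\psi\) is odd, nondecreasing, 1-Lipschitz and bounded by 1. For some \(\kappa>0\), the function \(\Psi(u)=E\psi(\varepsilon_1+u)\) satisfies \(\Psi(u)\ge\kappa u\) for \(0\le u\le2\).

**Remark 1.** B4 holds with \(\psi=\tanh\) for every symmetric error law, so no moment is required. It also holds for a multiple of Huber's score if the errors put positive mass inside its linear range. Any polynomial mixing rate suffices in B3, and we impose no condition on joint small ball probabilities. In these respects we assume less than Chen and Zhang (2009). We assume more in taking a Gaussian marginal law, a global Hölder condition, and a symmetric error independent of its covariate.

Let \(X_0\sim\mu\) be independent of the sample. The risk of an estimator \(\hat m\) is
\[
R_n(\hat m)=\sup_{m\in\mathcal M_\beta}\big(E|\hat m(X_0)-m(X_0)|^2\big)^{1/2}.
\]
Its *sensitivity* is the least \(\Lambda\in[0,\infty]\) such that
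\[
|\hat m(x;y)-\hat m(x;y')|\le\Lambda\max_{i\le n}|y_i-y_i'| \tag{2.1}
\]
for all \(x\), all values of the covariates and all response vectors \(y,y'\). This is a finite-sample analogue of the local-shift sensitivity of Hampel (1974). For a linear smoother it is the Lebesgue constant.

Consider a local M-estimator with any convex loss tending to infinity at \(\pm\infty\), and any nonnegative weights depending on \(x,X_1,\dots,X_n\). Both endpoints of its interval of minimizers are nondecreasing in each response, and they shift by \(u\) when all responses do. Hence they satisfy (2.1) with \(\Lambda=1\), an observation that goes back to Crandall and Tartar (1980). The same holds for their midpoint, and for the minimization over \([-1,1]\). When all weights vanish we set the estimate to zero.

Let \(R_n^*(\Lambda)\) be the infimum of \(R_n(\hat m)\) over estimators with sensitivity at most \(\Lambda\). Thus \(R_n^*(\infty)\) is the minimax risk. Put
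\[
r_n(\Lambda)=\{L^a(1+\log\min(\Lambda,n))\}^{-\beta/2}.
\]

We begin with the estimator (1.1).

**Theorem 1.** *Suppose that B1–B4 hold and the pairs \((X_i,\varepsilon_i)\) are independent. Let \(K\ge0\) be bounded, vanish outside \([0,1]\), and be bounded away from zero on \([0,u]\) for every \(u<1\). There is \(c>0\) with the following property. For every deterministic sequence \(h\to0\) and all large \(n\), some \(m\in\mathcal M_\beta\) is such that, with probability at least \(\kappa/5\), either all weights in (1.1) at \(x=X_0\) vanish, or every solution exceeds*
\[
m(X_0)+c\max\{h,L^{-(a-1)/2}\}^\beta .
\]

The next bound allows arbitrary dependence and arbitrary errors, including no errors at all.

**Theorem 2.** *Suppose that B1 and B2 hold. There is \(c>0\) such that, for all large \(n\), every \(\Lambda\in[1,\infty]\) and every estimator with sensitivity at most \(\Lambda\),*
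\[
\sup_{m\in\mathcal M_\beta}P\{|\hat m(X_0)-m(X_0)|\ge c\,r_n(\Lambda)\}\ge\tfrac18 .
\]

To attain this bound, let \(\hat\Gamma=n^{-1}\sum_{i=1}^n X_i\otimes X_i\) and
\[
\varphi_1(u)=\frac1{2u\sinh(1/u)},\qquad \varphi_2(u)=\frac1{u(e^{2/u}-1)},\qquad \varphi_1(0)=\varphi_2(0)=0.
\]
For \(t>0\) define
\[
w_t(x,z;\Gamma)=\exp\Big\{\frac1t\langle\varphi_1(\Gamma/t)x,z\rangle-\frac1{2t}\langle\varphi_2(\Gamma/t)z,z\rangle\Big\}
\]
and
\[
\hat H_t(x,\theta)=\frac{\sum_{i=1}^n w_t(x,X_i;\hat\Gamma)\,\psi(Y_i-\theta)}{\sum_{i=1}^n w_t(x,X_i;\hat\Gamma)}.
\]
Up to a factor free of \(z\), \(w_t\) is Mehler's kernel for an Ornstein–Uhlenbeck process with invariant law \(\mu\). Our first estimator is
\[
\hat m_t(x)=\frac12\int_{-1}^1\operatorname{sgn}\hat H_t(x,\theta)\,d\theta .
\]
It is the local M-estimator with these weights, namely the midpoint of the minimizers of the weighted loss over \([-1,1]\).

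For an integer \(k\ge1\), define coefficients \(c_{k,l}\) by
\[
Q_k(v)=\sum_{i=k}^{2k}\binom{2k}{i}v^i(1-v)^{2k-i}=\sum_{l=k}^{2k}c_{k,l}v^l .
\]
Expanding the powers of \(1-v\) shows that \(\sum_l|c_{k,l}|\le9^k\). Our second estimator is
\[
\hat m_{t,k}(x)=\frac12\int_{-2}^2\Big[\frac1\kappa\sum_{l=k}^{2k}c_{k,l}\hat H_{lt/k}(x,\theta)\Big]_1d\theta .
\]

**Theorem 3.** *Suppose that B1–B4 hold. Let \(t=AL^{-a}\), where \(A\) is a sufficiently large constant. For all large \(n\):*

*(i) \(\hat m_t\) has sensitivity at most 1, and \(R_n(\hat m_t)\le CL^{-\beta a/2}\);*

*(ii) for \(1\le k\le bL/72\), \(\hat m_{t,k}\) has sensitivity at most \(2\cdot9^k/\kappa\), and \(R_n(\hat m_{t,k})\le C(kL^a)^{-\beta/2}\).*

*Consequently,*
\[
R_n^*(\Lambda)\asymp r_n(\Lambda)\qquad\text{uniformly in }1\le\Lambda\le\infty. \tag{2.2}
\]

**Remark 2.** By (2.2), no choice of convex loss, semi-metric or nonnegative covariate-based weights improves on the rate of \(\hat m_t\). Gaining a large factor \(q\) over that rate requires sensitivity at least \(\exp(cq^{2/\beta})\). In particular, every estimator with the minimax rate has sensitivity at least \(n^c\). Our estimators use neither \(\beta\) nor \(\Gamma\). Their tuning uses \(a\), \(b\) and the constants in B1, and the second estimator also uses \(\kappa\).

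**Remark 3.** Combining several bandwidths is the generalized jackknife of Schucany and Sommers (1977), and polynomials of the type \(Q_k\) were used to sharpen filters by Kaiser and Hamming (1977). In fixed dimension such bias corrections improve the rate only for smoother functions. Here they improve it for every \(\beta\le1\).

For Lipschitz functionals we can identify the constant. Let
\[
J_a=\int_0^\infty(2y\tanh y)^{1/a}\,\frac{y}{\sinh^2y}\,dy .
\]

**Theorem 4.** *Suppose that B1 and B2 hold with \(\beta=1\) and \(\lambda_j\sim\lambda_*j^{-a}\). Let the \(X_i\) be independent. Let the \(\varepsilon_i\) be i.i.d. and independent of the covariates, with mean zero, finite variance and a bounded density. Then*
\[
R_n^*(\infty)^2\sim\frac{(a+1)\lambda_*J_a^{\,a}}{(\log n)^{a+1}} .
\]

**Remark 4.** This is a constant of the kind that Pinsker (1980) obtained for ellipsoids, but here the class is a Lipschitz ball. It does not depend on the noise level. The estimator in the proof of Theorem 4 uses \(\mu\).

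## 3. Proofs of the main results

Put \(\xi_j(z)=\lambda_j^{-1/2}\langle z,e_j\rangle\). Under \(\mu\) these are independent standard normal variables. For every \(z\) and \(d\),
\[
E\exp\Big\{-\frac12\sum_{j\le d}(\xi_j(X_0)-\xi_j(z))^2\Big\}\le2^{-d/2}. \tag{3.1}
\]
Take \(d=\lceil12L\rceil\). Then \(e^{d/6}2^{-d/2}\le n^{-2}\), so Markov's inequality and a union bound give
\[
P\Big\{\min_{1\le i\le n}\sum_{j\le d}(\xi_j(X_0)-\xi_j(X_i))^2>\frac d3\Big\}\ge1-\frac1n. \tag{3.2}
\]

**Proof of Theorem 1.** We use the fact that neighbours of a typical curve have atypically small coordinates in a certain range. The same effect underlies the failure of the density theorem for Gaussian measures; see Preiss, Riss and Tišer (2021) and Section 6.4 of arXiv:2612.15441. The exponential tilting below is standard; compare Dembo and Kontoyiannis (2002).

If \(h^2\le d\lambda_d/3\), all weights vanish on the event in (3.2). Since \(d\lambda_d\asymp L^{1-a}\), it remains to prove the assertion with \(ch^\beta\).

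Let \(N=\lceil h^{-2/(a-1)}\rceil\) and \(0<\eta\le1/4\). For \(\tau>0\), let \(\nu_x\) be the probability measure proportional to \(e^{-\|x-z\|^2/(2\tau)}\mu(dz)\). Given \(X_0\), draw \(Z\) from \(\nu_{X_0}\). Put \(r_j=\lambda_j/(\lambda_j+\tau)\). Under \(\nu_x\) the coordinates are independent normal variables with means \(r_j\langle x,e_j\rangle\) and variances \(\tau r_j\). Hence, unconditionally,
\[
\operatorname{Var}\langle X_0-Z,e_j\rangle=\tau r_j(2-r_j),\qquad \operatorname{Var}\langle Z,e_j\rangle=\lambda_j\{1-r_j(1-r_j)\}.
\]
The sum of the first variances is continuous in \(\tau\) and has order \(\tau^{1-1/a}\) as \(\tau\to0\). Choose \(\tau\) to make it equal to \((1-2\eta)h^2\). Then
\[
\tau\asymp N^{-a},\qquad h^2/\tau\le C_1N,\qquad \operatorname{Var}\|X_0-Z\|^2\le2\tau h^2=o(h^4),
\]
and \(r_j(1-r_j)\ge6c_1\) for \(N<j\le2N\). The constants \(c_1,C_1\), and \(c_2\) below, do not depend on \(\eta\).

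Let \(g(z)\) be the norm of the projection of \(z\) on \(e_{N+1},\dots,e_{2N}\), and let \(\varrho^2=\sum_{N<j\le2N}\lambda_j\asymp h^2\). Then \(g(X_0)/\varrho\to1\) in probability, whereas \(Eg(Z)\le(1-3c_1)\varrho\). By Lemma 1(iii), the set \(B=\{g>(1-2c_1)\varrho\}\) satisfies \(P(Z\in B)\le e^{-c_2N}\). Define
\[
m(z)=\min\{c_1\varrho,\ ((1-c_1)\varrho-g(z))_+\}^\beta,\qquad \delta=(c_1\varrho)^\beta\asymp h^\beta .
\]
For large \(n\), \(m\in\mathcal M_\beta\). Moreover \(0\le m\le\delta\), \(m=\delta\) outside \(B\), and \(P(m(X_0)=0)\to1\).

For \(x\) outside a set of \(\mu\)-measure \(o(1)\),
\[
\nu_x(B)\le e^{-c_2N/2},\qquad \nu_x\{z:(1-3\eta)h^2\le\|x-z\|^2\le(1-\eta)h^2\}\ge\tfrac12 .
\]
Fix such an \(x\), and put \(K_i=K(\|X_i-x\|/h)\) and \(q=e^{-c_2N/8}\). The density \(d\mu/d\nu_x\) is proportional to \(e^{\|x-z\|^2/(2\tau)}\). For a small fixed \(\eta\) and large \(n\), this gives
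\[
\frac{P(X_1\in B,\ \|X_1-x\|\le h)}{EK_1}\le C_\eta\, e^{3\eta C_1N/2-c_2N/2}\le q^2 .
\]
If \(nEK_1\le1/q\), then with probability at least \(1-q\) no observation in the window lies in \(B\). If \(nEK_1>1/q\), the inequalities of Chebyshev and Markov give \(\sum K_i\ge nEK_1/2\) and \(\sum K_i1_B(X_i)\le qnEK_1\) with probability \(1-O(q)\). In both cases, with probability \(1-O(q)\),
\[
\sum_iK_i1_B(X_i)\le2q\sum_iK_i. \tag{3.3}
\]

Condition on covariates satisfying (3.3) and \(\sum K_i>0\). Set \(W_i=K_i/\sum_lK_l\) and
\[
\Sigma_\pm=\sum_iW_i\,\psi(\pm\varepsilon_i+m(X_i)-\delta/2),\qquad D=\sum_iW_i\{\psi(\varepsilon_i+\delta/2)-\psi(\varepsilon_i-\delta/2)\}.
\]
By B4, \(0\le D\le\delta\) and \(ED\ge\kappa\delta\), so \(P(D\ge\kappa\delta/2)\ge\kappa/2\). Oddness of \(\psi\) and (3.3) give \(\Sigma_++\Sigma_-\ge D-4q\delta\). The variables \(\Sigma_+\) and \(\Sigma_-\) have the same law, so \(P(\Sigma_+>0)\ge\kappa/4\) for large \(n\). When \(\Sigma_+>0\), every solution of (1.1) exceeds \(\delta/2\). The events excluded above have probability \(o(1)\), and the theorem follows. □

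**Proof of Theorem 2.** Keep \(d=\lceil12L\rceil\), and set
\[
s=\begin{cases}6\log(4\Lambda)/d,&\Lambda\le n,\\ 1,&\Lambda>n,\end{cases}\qquad \ell=13\sqrt{sd/\lambda_d},\qquad\delta=\tfrac12\ell^{-\beta}.
\]
Then \(\delta\ge c\,r_n(\Lambda)\), and \(\delta\le1\) for large \(n\), uniformly in \(\Lambda\).

Let \(f\) be the Gaussian field of Lemma 4 with \(s_1=\dots=s_d=s\), independent of all covariates and errors. Denote its covariance by \(G\). Apply that lemma with \(M=1\) and \(v=\sqrt{2d}\). Our \(\ell\) is admissible because \(T\le sd/\lambda_d\) and \(\sigma^2=s/\lambda_d\). Put \(m_f=\delta f^\flat\). Since \(\delta\min(2,\ell u)\le u^\beta\) for \(u\ge0\), we have \(m_f\in\mathcal M_\beta\). With probability at least \(1-(n+1)e^{-d}\),
\[
m_f(X_i)=\delta[f(X_i)]_1,\qquad 0\le i\le n. \tag{3.4}
\]

We shall construct a field \(f'\) that has the law of \(f\) conditionally on \(X_0,\dots,X_n\) and the errors. Then (3.4) also holds for \(f'\) with probability \(1-o(1)\). Write \(\hat m\) and \(\hat m'\) for the estimates computed from the responses \(m_f(X_i)+\varepsilon_i\) and \(m_{f'}(X_i)+\varepsilon_i\).

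*The case \(\Lambda\le n\).* Let
\[
f'=f-2f(X_0)G(\cdot,X_0).
\]
Given \(X_0\), the standard normal variable \(f(X_0)\) is independent of \(f-f(X_0)G(\cdot,X_0)\). So \(f'\) has the required law, and \(f'(X_0)=-f(X_0)\). On the event in (3.2),
\[
G(X_i,X_0)\le e^{-sd/6}=\frac1{4\Lambda},\qquad 1\le i\le n.
\]
Suppose also that \(1\le|f(X_0)|\le2\) and that (3.4) holds for both fields. The two response vectors then differ by at most \(\delta/\Lambda\) in each coordinate. Therefore
\[
|\hat m(X_0)-\hat m'(X_0)|\le\delta,\qquad |m_f(X_0)-m_{f'}(X_0)|=2\delta .
\]

*The case \(\Lambda>n\).* With the covariates fixed, let \(\bar f=E[f\mid f(X_1),\dots,f(X_n)]\) and \(f'=2\bar f-f\). The field \(f-\bar f\) is symmetric and independent of \(\bar f\), so \(f'\) has the required law. Also \(f'(X_i)=f(X_i)\) for \(1\le i\le n\).

By (3.1) and Schur's test, the covariance operator of \(f\) on \(L^2(\mu)\) has norm at most \(2^{-d/2}\). Write \(\bar f=\sum_lZ_lE[Z_lf]\), where \((Z_l)\) is an orthonormal basis of the span of \(f(X_1),\dots,f(X_n)\). For each unit vector \(g\in L^2(\mu)\),
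\[
\langle E[Z_lf],g\rangle^2\le E\langle f,g\rangle^2\le2^{-d/2}.
\]
Hence \(E\bar f(X_0)^2\le n2^{-d/2}\to0\). Suppose that \(|\bar f(X_0)|\le1/2\), \(|f(X_0)|\ge1\) and (3.4) holds for both fields. Then
\[
\hat m(X_0)=\hat m'(X_0),\qquad |m_f(X_0)-m_{f'}(X_0)|\ge\delta .
\]

In either case, at least one of the two estimation errors is at least \(\delta/2\) with probability at least \(P(1\le|N(0,1)|\le2)-o(1)>1/4\). The two errors have the same law, so each is at least \(\delta/2\) with probability greater than \(1/8\). This probability is an average over functions \(m_f\in\mathcal M_\beta\) chosen independently of the covariates and errors, which proves the theorem. □

**Proof of Theorem 3.** Let \(p_t\) and \(P_t\) be as in Lemma 2. Since \(\lambda_j\le Cj^{-a}\),
\[
\log\iint p_u^2\,d\mu\,d\mu\le\int_0^\infty-\log(1-e^{-cuw^a})\,dw=Cu^{-1/a}.
\]
Take \(A\ge1\) so large that this is at most \(bL/8\) for all \(u\ge t\). Put
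\[
H_\theta(z)=\Psi(m(z)-\theta),\qquad D_u(x,\theta)=\hat H_u(x,\theta)-P_uH_\theta(x).
\]
We first show that, uniformly in \(u\ge t\) and \(m\in\mathcal M_\beta\),
\[
E\sup_{|\theta|\le2}D_u(X_0,\theta)^2\le Cn^{-b/8}. \tag{3.5}
\]

Let \(U_i\) be a fixed function of \((X_i,\varepsilon_i)\) with \(|U_i|\le1\). Split \(p_u\) according to whether it exceeds \(n^{b/4}\). The part above this level has integral at most \(n^{-b/8}\). For the other part, Lemma 1(i) bounds the variance of the sample mean, given \(X_0\), by \(Cn^{b/2}n^{-b}\). Thus
\[
E\Big|\frac1n\sum_{i=1}^np_u(X_0,X_i)U_i-E[p_u(X_0,X_1)U_1\mid X_0]\Big|\le Cn^{-b/8}. \tag{3.6}
\]
The conditional expectation equals \(P_uH_\theta(X_0)\) for \(U_i=\psi(Y_i-\theta)\), and it equals 1 for \(U_i=1\).

Let \(\tilde H_u\) be \(\hat H_u\) with \(\Gamma\) in place of \(\hat\Gamma\). It is the ratio of these two sample means and is bounded by 1. It therefore differs from its numerator by at most \(|1-n^{-1}\sum_i p_u(x,X_i)|\). By (3.6),
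\[
E|\tilde H_u(X_0,\theta)-P_uH_\theta(X_0)|\le Cn^{-b/8}.
\]

Next, apply Lemma 1(i) to each matrix entry of \(\hat\Gamma\) in the basis \((e_j)\). This gives
\[
E\|\hat\Gamma-\Gamma\|_{\rm HS}^2\le Cn^{-b/2}\sum_{j,l}\lambda_j\lambda_l\le Cn^{-b/2}.
\]
The functions \(\varphi_1,\varphi_2\) are Lipschitz on \([0,\infty)\). By Lemma 1(v), replacing \(\Gamma\) by \(\hat\Gamma\) changes each log-weight by at most
\[
\Delta=Ct^{-2}\|\hat\Gamma-\Gamma\|_{\rm HS}\max_{0\le i\le n}\|X_i\|^2 .
\]
Hence \(|\hat H_u-\tilde H_u|\le\min(2,e^{2\Delta}-1)\le C\Delta\). Gaussian tails give \(E\max_i\|X_i\|^4\le CL^2\), so \(E\Delta\le CL^{2a+1}n^{-b/4}\). We conclude that \(E|D_u(X_0,\theta)|\le Cn^{-b/8}\) for each \(\theta\).

As a function of \(\theta\), \(D_u\) is 2-Lipschitz and bounded by 2. Therefore \(\sup_{|\theta|\le2}D_u^2\le4\int_{-2}^2|D_u|\,d\theta\), and (3.5) follows.

*Proof of (i).* The sensitivity bound was explained after (2.1). Put
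\[
e(x)=\sup_{|\theta|\le1}|\hat H_t(x,\theta)-H_\theta(x)|.
\]
By B4, \(\hat H_t(x,\theta)\) has the sign of \(m(x)-\theta\) whenever \(|\theta|\le1\) and \(\kappa|m(x)-\theta|>e(x)\). Hence \(|\hat m_t(x)-m(x)|\le2e(x)/\kappa\). Since \(\Psi\) is 1-Lipschitz,
\[
e(x)\le\sup_{|\theta|\le2}|D_t(x,\theta)|+\int|m(z)-m(x)|\,p_t(x,z)\,\mu(dz).
\]
Now (3.5), Jensen's inequality and Lemma 3(i) give \(R_n(\hat m_t)\le C(n^{-b/16}+t^{\beta/2})\).

*Proof of (ii).* Each \(\hat H_u(x,\theta)\) is 1-Lipschitz in the responses for the maximum norm. This gives the stated sensitivity. The function \([\Psi(u)/\kappa]_1\) is odd and equals 1 for \(u\ge1\). As \(|m|\le1\), it follows that
\[
m(x)=\frac12\int_{-2}^2[H_\theta(x)/\kappa]_1\,d\theta .
\]
Moreover,
\[
\sum_lc_{k,l}\hat H_{lt/k}(\cdot,\theta)-H_\theta=\sum_lc_{k,l}D_{lt/k}(\cdot,\theta)+\{Q_k(P_{t/k})H_\theta-H_\theta\}.
\]
Each \(H_\theta\) belongs to \(\mathcal M_\beta\). By Minkowski's inequality, (3.5) and Lemma 3(ii),
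\[
R_n(\hat m_{t,k})\le\frac2\kappa\big\{C9^kn^{-b/16}+\sqrt6\,(t/k)^{\beta/2}\big\}.
\]
Since \(9^k\le n^{b/32}\), this proves (ii).

The lower bound in (2.2) follows from Theorem 2. For the upper bound, use (i) if \(\Lambda<18/\kappa\). Otherwise use (ii) with \(k=\lfloor\min\{\log_9(\kappa\Lambda/2),\,bL/72\}\rfloor\). □

**Proof of Theorem 4.** We first define quantities used in both bounds. For large \(N\), let \(d=\lceil N^{3/2}\rceil\) and \(\tau=\lambda_*N^{-a}\). For \(j\le d\), define \(y_j,s_j>0\) by
\[
2y_j\tanh y_j=\frac{\tau}{\lambda_j},\qquad s_j=\frac1{4\sinh^2y_j}.
\]
Let
\[
g(y)=\frac{2y}{e^{2y}-1}-\log(1-e^{-2y}),
\]
the entropy of the geometric law with ratio \(e^{-2y}\). Put
\[
S=\sum_{j\le d}g(y_j),\qquad T=\sum_{j\le d}\frac{s_j}{\lambda_j}=\frac1\tau\sum_{j\le d}\frac{y_j}{\sinh2y_j},\qquad \sigma^2=\max_{j\le d}\frac{s_j}{\lambda_j}\le\frac1{2\tau}.
\]

Regard \(y\), \(g\) and \(s=1/(4\sinh^2y)\) as functions of \(w=(2y\tanh y)^{1/a}\). Both \(g\) and \(w^as=y/\sinh2y\) are decreasing and integrable in \(w\). Also \(\tau/\lambda_j\ge c(j/N)^a\) for all \(j\), and \(\tau/\lambda_j\sim(j/N)^a\) as \(j\to\infty\). Dominated convergence gives
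\[
\frac SN\to\int_0^\infty g\,dw,\qquad \frac{\tau T}N\to\int_0^\infty w^as\,dw.
\]
Direct differentiation shows that \(dg=w^a\,ds=-y\,dy/\sinh^2y\). Integration by parts, in which the boundary terms vanish, now gives
\[
\int_0^\infty g\,dw=J_a=(a+1)\int_0^\infty w^as\,dw.
\]
Consequently,
\[
S\sim J_aN,\qquad T\sim\frac{J_aN^{a+1}}{(a+1)\lambda_*},\qquad \frac{\sigma^2}T=O(N^{-1}). \tag{3.7}
\]
Fix \(0<\eta<1/4\).

*Lower bound.* Take \(N=(1+2\eta)L/J_a\). Let \(f\) be the field of Lemma 4 with these \(s_j\), independent of the covariates and errors. Choose \(M=v=N^{1/4}\) and \(\ell=\sqrt T+11M\sigma\). By (3.7), \(\ell\sim\sqrt T\), and \(m=f^\flat/\ell\) belongs to \(\mathcal M_1\) for large \(n\). Each \(f(z)\) is standard normal, and \(|f^\flat-[f]_M|\le2M\). Lemma 4 therefore gives
\[
E\|f^\flat-f\|_{L^2(\mu)}^2\to0. \tag{3.8}
\]

By Lemma 2(ii), \(f\) has an expansion \(\sum_\nu\sqrt{\pi_\nu}Z_\nu\phi_\nu\) in \(L^2(\mu)\). Here the \(\phi_\nu\) are orthonormal, the \(Z_\nu\) are independent standard normal variables, and
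\[
\pi_\nu=\prod_{j\le d}(1-e^{-2y_j})e^{-2y_j\nu_j},\qquad\nu\in\{0,1,\dots\}^d .
\]
If \(\nu\) is drawn from the probability law \(\pi\), then \(-\log\pi_\nu\) has mean \(S\) and variance \(\sum_jy_j^2/\sinh^2y_j\le d=o(L^2)\). Since \(S\sim(1+2\eta)L\), Chebyshev's inequality yields
\[
\sum_{\nu:\ \pi_\nu\le n^{-1-\eta}}\pi_\nu\to1. \tag{3.9}
\]

Let \(\mathcal D\) denote the data. The variances of the \(Y_i\) are bounded, and the differential entropy of \(\varepsilon_1\) is finite. Hence the mutual information satisfies \(I(f;\mathcal D)\le Cn\). Put \(\hat Z_\nu=E[Z_\nu\mid\mathcal D]\). Lemma 1(vi) gives
\[
\sum_\nu E\hat Z_\nu^2\le\sum_\nu-\log(1-E\hat Z_\nu^2)\le2\sum_\nu I(Z_\nu;\mathcal D)\le2I(f;\mathcal D)\le Cn .
\]
Together with (3.9), this shows that every estimator satisfies
\[
E\|\ell\hat m-f\|_{L^2(\mu)}^2\ge\sum_\nu\pi_\nu(1-E\hat Z_\nu^2)\ge1-o(1)-Cn^{-\eta}.
\]
By (3.8), \(R_n^*(\infty)^2\ge(1-o(1))/T\).

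*Upper bound.* Now take \(N=(1-2\eta)L/J_a\). Let \(\mathcal L\) be the operator of Lemma 2(i), and set
\[
V=\sum_{j\le d}\frac{s_j}{\lambda_j}(\xi_j^2-1),\qquad \mathcal L_1=\mathcal L+V,\qquad \mathcal L_2=\mathcal L+(V-\eta T)_+ .
\]
These are sums of quadratic forms. Both potentials are bounded below and grow at most quadratically in finitely many coordinates. So both operators have the form domain of \(\mathcal L\), and both have discrete spectrum.

By Lemma 2(iii), the \(j\)th coordinate operator of \(\tau\mathcal L_1\), for \(j\le d\), has eigenvalues
\[
2y_jl+y_j(1-\tanh y_j)-\frac{y_j}{\sinh2y_j},\qquad l=0,1,\dots
\]
Since \(\tanh y+2/\sinh2y=\coth y\), its contribution to \(\log\operatorname{tr}e^{-\tau\mathcal L_1}\) is \(g(y_j)-y_j/\sinh2y_j\). The remaining coordinates contribute \(-\sum_{j>d}\log(1-e^{-\tau/\lambda_j})=o(1)\). Thus
\[
\operatorname{tr}e^{-\tau\mathcal L_1}=e^{S-\tau T+o(1)},
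\]
and at most \(e^{S+o(1)}\le n^{1-\eta}\) eigenvalues of \(\mathcal L_1\) are at most \(T\).

We have \(\mathcal L_2\ge\mathcal L_1-\eta T\). By the min–max principle, the number \(D\) of eigenvalues of \(\mathcal L_2\) not exceeding \((1-\eta)T\) is at most \(n^{1-\eta}\). Let \(\chi_1,\dots,\chi_D\) be corresponding orthonormal eigenfunctions, and let \(\Pi\) be the projection on their span.

Let \(m\in\mathcal M_1\). Lemma 3(i) gives \(u^{-1}\langle m,(I-P_u)m\rangle\le1\), and letting \(u\to0\) gives \(\langle m,\mathcal Lm\rangle\le1\). For fixed \(p>2(a+1)\), the Marcinkiewicz–Zygmund inequality gives \(\|V\|_p\le C_p\sigma\sqrt T\le C_pTN^{-1/2}\). Hence
\[
\int m^2(V-\eta T)_+\,d\mu\le\frac{\|V\|_p^p}{(\eta T)^{p-1}}\le CTN^{-p/2}\to0 .
\]
So \(\langle m,\mathcal L_2m\rangle\le1+o(1)\), uniformly in \(m\). As \(\mathcal L_2\ge0\),
\[
\|m-\Pi m\|_{L^2(\mu)}^2\le\frac{1+o(1)}{(1-\eta)T}.
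\]
The estimator
\[
\hat m=\sum_{l\le D}\Big\{\frac1n\sum_{i=1}^nY_i\chi_l(X_i)\Big\}\chi_l
\]
has mean \(\Pi m\). Its integrated variance is at most \((1+E\varepsilon_1^2)D/n=o(1/T)\). Therefore \(R_n^*(\infty)^2\le(1+o(1))/((1-\eta)T)\).

Insert the two choices of \(N\) in (3.7) and let \(\eta\to0\). □

## 4. Examples

**Example 1.** Let \(W_i\) be independent Brownian motions in \(\mathcal H=L^2[0,1]\). For \(|\rho|<1\), let \(X_i\) be the stationary solution of
\[
X_i=\rho X_{i-1}+\sqrt{1-\rho^2}\,W_i .
\]
Each \(X_i\) is a Brownian motion, so \(\lambda_j=\pi^{-2}(j-\tfrac12)^{-2}\). The transition operator multiplies Hermite polynomials of degree \(q\) by \(\rho^q\), which gives \(\alpha(l)\le|\rho|^l\). Add independent normal, contaminated normal or Cauchy errors, the three types simulated by Chen and Zhang (2009). Then B1–B4 hold with a multiple of Huber's score, and
\[
R_n^*(1)\asymp(\log n)^{-\beta},\qquad R_n^*(\infty)\asymp(\log n)^{-3\beta/2}.
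\]
For \(\rho=0\), Theorem 1 limits (1.1) to the rate \((\log n)^{-\beta/2}\). If also \(\beta=1\) and the errors are normal, then
\[
R_n^*(\infty)\sim\frac{\sqrt3\,J_2}{\pi}(\log n)^{-3/2}.
\]
Numerically, this constant is about \(1.10\).

**Example 2.** Let the \(X_i\) be independent fractional Brownian motions in \(L^2[0,1]\) with Hurst index \(\gamma\in(0,1)\), and let the errors be as above. B1 holds with \(a=2\gamma+1\) (Bronski, 2003). The lower bound for (1.1), the best convex M-estimation rate and the minimax rate are, respectively,
\[
(\log n)^{-\beta\gamma},\qquad(\log n)^{-\beta(\gamma+1/2)},\qquad(\log n)^{-\beta(\gamma+1)}.
\]
As \(\gamma\to0\), the first exponent tends to zero and the other two do not.

## Appendix

The first two lemmas collect standard facts. For Lemma 1, see Hall and Heyde (1980) for (i), Bogachev (1998) for (ii), Adler and Taylor (2007) for (iii) and (iv), and Cover and Thomas (2006) for (vi). Part (v) follows by taking matrix entries between eigenbases of the two operators.

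**Lemma 1.**

*(i) If \(U,U'\) generate \(\sigma\)-fields with mixing coefficient \(\alpha\), then \(|\operatorname{Cov}(U,U')|\) is at most \(4\alpha\|U\|_\infty\|U'\|_\infty\) and at most \(8\alpha^{1/2}\|U\|_4\|U'\|_4\).*

*(ii) If \(Z\) is Gaussian in \(\mathcal H\), its covariance operator has norm at most \(\sigma^2\), and \(F\) is \(\ell\)-Lipschitz, then \(\operatorname{Var}F(Z)\le\ell^2\sigma^2\).*

*(iii) (Borell–TIS) A continuous centred Gaussian process \(Z\) on a compact set, with variances at most \(\sigma^2\), satisfies \(P(\sup Z>E\sup Z+v\sigma)\le e^{-v^2/2}\) for \(v>0\).*

*(iv) (Sudakov–Fernique) If two such processes satisfy \(E(Z_u-Z_w)^2\le E(Z'_u-Z'_w)^2\) for all \(u,w\), then \(E\sup Z\le E\sup Z'\).*

*(v) If \(B,B'\) are nonnegative Hilbert–Schmidt operators and \(\varphi\) is \(\ell\)-Lipschitz on \([0,\infty)\), then \(\|\varphi(B)-\varphi(B')\|_{\rm HS}\le\ell\|B-B'\|_{\rm HS}\).*

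*(vi) If the \(Z_\nu\) are independent standard normal variables, then \(\sum_\nu I(Z_\nu;\mathcal D)\le I((Z_\nu);\mathcal D)\) and \(2I(Z_\nu;\mathcal D)\ge-\log E(Z_\nu-E[Z_\nu\mid\mathcal D])^2\).*

Part (i) of the next lemma is Mehler's formula, applied in each coordinate. For (ii), see Rasmussen and Williams (2006, Section 4.3.1). Part (iii) is the spectrum of the harmonic oscillator, after conjugation by the square root of the normal density. Write \(\mathcal N=-\partial_\xi^2+\xi\partial_\xi\) on \(L^2(N(0,1))\).

**Lemma 2.**

*(i) Let \(U,U'\sim\mu\) have independent coordinate pairs, the \(j\)th being jointly normal with correlation \(e^{-t/\lambda_j}\). Their joint law has a symmetric density \(p_t\) with respect to \(\mu\otimes\mu\). As a function of \(z\), \(p_t(x,z)\) is proportional to \(w_t(x,z;\Gamma)\), and*
\[
\iint p_t^2\,d\mu\,d\mu=\prod_j(1-e^{-2t/\lambda_j})^{-1}.
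\]
*The Markov operator with kernel \(p_t\) is \(P_t=e^{-t\mathcal L}\), where \(\mathcal L=\sum_j\lambda_j^{-1}\mathcal N_j\) and \(\mathcal N_j\) acts on \(\xi_j\).*

*(ii) If \(s=1/(4\sinh^2y)\), \(y>0\), the kernel \(e^{-s(\xi-\xi')^2/2}\) on \(L^2(N(0,1))\) has eigenvalues \((1-e^{-2y})e^{-2yl}\), \(l=0,1,\dots\)*

*(iii) For \(s\ge0\) and \(\omega=\sqrt{1+4s}\), the operator \(\mathcal N+s(\xi^2-1)\) has eigenvalues \(\omega l+(\omega-1)/2-s\), \(l=0,1,\dots\)*

**Lemma 3.** *Let \(U,U'\) be as in Lemma 2(i).*

*(i) If \(g\) is \(\ell\)-Lipschitz, then \(E(g(U)-g(U'))^2\le2t\ell^2\). If \(g\in\mathcal M_\beta\), then \(E(g(U)-g(U'))^2\le6t^\beta\).*

*(ii) If \(g\in\mathcal M_\beta\), then \(\|g-Q_k(P_{t/k})g\|_{L^2(\mu)}^2\le6(t/k)^\beta\).*

**Proof.** The Gaussian vectors \(S=(U+U')/2\) and \(D=(U-U')/2\) are independent. The covariance eigenvalues of \(D\) are \(\lambda_j(1-e^{-t/\lambda_j})/2\le t/2\). Given \(S\), the function \(g(S+D)-g(S-D)\) is odd and \(2\ell\)-Lipschitz in \(D\). Lemma 1(ii) gives the first bound.

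For \(g\in\mathcal M_\beta\), put \(r=\sqrt t\) and \(g_r(z)=\inf_w\{g(w)+r^{\beta-1}\|z-w\|\}\). This function is \(r^{\beta-1}\)-Lipschitz. Since \(u^\beta\le r^\beta+r^{\beta-1}u\), it satisfies \(0\le g-g_r\le r^\beta\). Hence \(\|g(U)-g(U')\|_2\le(1+\sqrt2)t^{\beta/2}\), which proves (i).

For \(0\le v\le1\), \(1-Q_k(v)\) is the probability that a binomial variable with parameters \(2k\) and \(1-v\) exceeds \(k\). By Markov's inequality,
\[
(1-Q_k(v))^2\le1-Q_k(v)\le2(1-v).
\]
The spectral theorem bounds the left side of (ii) by \(2\langle g,(I-P_{t/k})g\rangle\). This is the expectation in (i) at time \(t/k\). □

**Lemma 4.** *Let \(s_1,\dots,s_d>0\), and let \(f\) be the smooth centred Gaussian field on \(\mathcal H\) with covariance*
\[
G(z,w)=\exp\Big\{-\frac12\sum_{j\le d}s_j(\xi_j(z)-\xi_j(w))^2\Big\}.
\]
*Put \(T=\sum_{j\le d}s_j/\lambda_j\) and \(\sigma^2=\max_{j\le d}s_j/\lambda_j\). For \(M,v>0\) and \(\ell\ge\sqrt T+(10M+v)\sigma\), define*
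\[
f^\flat(z)=\inf_w\{[f(w)]_M+\ell\|z-w\|\}.
\]
*Then \(f^\flat\) is \(\ell\)-Lipschitz, \(|f^\flat|\le M\), and \(P\{f^\flat(z)\ne[f(z)]_M\}\le e^{-v^2/2}\) for every \(z\).*

**Proof.** The first two assertions follow from the definition. The infimum may be taken over a countable dense set, so it is measurable. Since \(f\) depends on \(d\) coordinates, the suprema below can be taken over compact sets.

Let \(Bz=(\sqrt{s_j}\,\xi_j(z))_{j\le d}\). This linear map has operator norm \(\sigma\) and Hilbert–Schmidt norm \(\sqrt T\). We have \(G(z,w)=Ee^{i\langle\zeta,B(z-w)\rangle}\), where \(\zeta\) is standard normal in \(\mathbb R^d\). It follows that \(E\|\nabla f(z)\|^2=T\), that \(E(\partial_uf(w))^2=|Bu|^2\), and that
\[
E(\partial_uf(w)-\partial_uf(w'))^2\le E\big[\langle\zeta,Bu\rangle^2\langle\zeta,B(w-w')\rangle^2\big]\le3|Bu|^2|B(w-w')|^2 .
\]

Fix \(z\) and put \(r=2M/\sqrt T\). For \(\|w-z\|\le r\) and \(\|u\|\le1\), let \(Z(w,u)=\partial_uf(w)-\partial_uf(z)\). The last inequality implies
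\[
E(Z(w,u)-Z(w',u'))^2\le6\sigma^2\{r^2|B(u-u')|^2+|B(w-w')|^2\}.
\]
Compare \(Z\) with \(\sqrt6\,\sigma\{r\langle\zeta,Bu\rangle+\langle\zeta',B(w-z)\rangle\}\), where \(\zeta'\) is an independent copy of \(\zeta\). Lemma 1(iv) gives \(E\sup Z\le2\sqrt6\,\sigma r\sqrt T\le10M\sigma\). Hence
\[
E\sup_{\|w-z\|\le r}\|\nabla f(w)\|\le\sqrt T+10M\sigma .
\]
By Lemma 1(iii), this supremum is at most \(\ell\) with probability at least \(1-e^{-v^2/2}\). On that event,
\[
[f(w)]_M+\ell\|z-w\|\ge[f(z)]_M\qquad\text{for }\|w-z\|\le r.
\]
The same inequality holds for \(\|w-z\|>r\), because \(\ell r\ge2M\). Thus \(f^\flat(z)=[f(z)]_M\). □
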